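# Recovering a Probability from Its Relative Density on a Metric Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P$ be a probability measure on a complete separable metric space, and let $S(x,r)$ be the closed sphere with center $x$ and radius $r$. Suppose the relative density $R(x,y)=\lim_{r\to0}P(S(x,r))/P(S(y,r))$ is finite and positive for every pair of points of the support. MacQueen left open whether $R$ determines $P$. We find exactly the orders of decrease of $h(r)=P(S(y,r))$ for which it always does.

The boundary lies beyond finite dimension. It suffices that $\log h(r)/\log r\le c\log_2\log(1/r)$ along some sequence $r\to0$, with $c<1$ in general and $c<2$ in Hilbert space. Both constants are best possible. For $h$ satisfying a regularity condition, the exact test is divergence of $\int_0 dh(r)/h(2r)$ in general, and of $\int_0 dh(r)/h(\sqrt2\,r)$ in Hilbert space.

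Under these conditions $P$ is obtained by integrating $R$ against a measure which depends, up to a constant factor, only on the metric of the support. When the exact tests fail, there are nearly singular probabilities on one compact set, all with $R\equiv1$. Conditional odds ratios are shown to give the correct conditional probabilities when the support is a product and the first condition holds with $c<1/2$. Without a growth condition they can fail to detect strong dependence.

**1. Introduction.** MacQueen, in *Estimating Relative Density on a Metric Space*, proposed a way to do statistics where no Lebesgue measure is available. One estimates the limiting ratio $R$ of the probabilities of two small spheres, and uses it in place of a density. He observed that he had no way to integrate $R$, and he left its relation to $P$ as an open problem. Until this is settled, one does not know whether the quantity being estimated identifies the distribution.

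The same object occurs elsewhere. For random curves, the existence of $R$ is the factorization $P(S(x,r))\sim f(x)h(r)$ of Gasser, Hall and Presnell (1998), examined by Delaigle and Hall (2010). The function $-\log R(\cdot,y)$ is an Onsager–Machlup functional; see, e.g., Lambley, Sullivan and Taylor (2026).

This paper answers the question when $R$ is defined for all pairs in the support. We give a condition on the order of the sphere probabilities which is necessary and sufficient for every such measure of that order to be determined by $R$. When it holds, we also supply the missing reference measure and integration formula.

There is earlier work on both sides. Christensen (1970) proved uniqueness for measures which give equal mass to spheres of equal radius; see also Mattila (1980). Our starting point is his use of Fubini's theorem. For a prescribed $h$ with $h(2r)\le Ch(r)$, a measure can be recovered from its $h$-density by the density theorems for packing and centered Hausdorff measures; see Saint Raymond and Tricot (1988), Cutler (1995) and Edgar (2007). Preiss (1987) analyzed the Euclidean case in much greater detail. In our problem $h$ is not given, the convergence need not be uniform, and $h(2r)/h(r)$ may tend to infinity.

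In the other direction, Davies (1971) found distinct measures on a compact space which agree on all spheres. This cannot happen in a separable Banach space (Preiss and Tišer (1991)); see van Delft (2026) for recent work on that question. Preiss, Riss and Tišer (2021), strengthening Preiss (1981), found a set of positive Gaussian measure in Hilbert space which has density zero everywhere. Deleting it and renormalizing leaves $R$ unchanged, but that $R$ is defined for only some pairs. Our constructions borrow from Davies and Preiss the idea of placing a little mass close to many mutually distant points. What is added here is control of the sphere probabilities at every point, and the exact boundary at which this becomes possible.

**2. The method.** Let $M$ be complete and separable with distance $d$. All measures are Borel, and $S(x,r)=\{z:d(x,z)\le r\}$. Let $M_0$ be the support of $P$. For $y\in M_0$, let $M_y$ be the Borel set of $x$ for which

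$$R(x,y)=\lim_{r\to0}P(S(x,r))/P(S(y,r))$$

exists and is finite and positive. Call $R$ *full* if $M_y=M_0$. We then say $R$ *determines* $P$ if no other probability has the same support and the same $R$. MacQueen also assumed that $P(S(x,r))$ is continuous in $x$ and differentiable in $r$. We do not need these assumptions, and Section 6.2 shows that they do not ensure uniqueness.

A *sphere function* is a positive, non-decreasing, right continuous function $h$ on $(0,\infty)$. Only its behavior near 0 matters. Write $g\asymp h$ if $g/h$ is bounded away from 0 and $\infty$ near 0.

Call a finite measure $\mu$ *$h$-bounded* if $\limsup_{r\to0}\mu(S(x,r))/h(r)\le1$ for $\mu$-almost every $x$, and put

$$\lambda_h(A)=\sup\{\mu(A):\mu\text{ is }h\text{-bounded}\}.\tag{1}$$

This is a construction of Frostman type; compare Howroyd (1995). Restrictions of $h$-bounded measures are $h$-bounded, and so are finite sums of such measures on disjoint compact sets. Hence $\lambda_h$ is a measure, by inner regularity. It is invariant under isometries, and $\lambda_g=c\lambda_h$ if $g/h\to c\in(0,\infty)$.

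To compare $\lambda_h$ with $P$ we use the identity

$$\int P(S(x,r))\,d\mu(x)=\int\mu(S(z,r))\,dP(z).\tag{2}$$

If $\mu$ is carried by a compact set $A$, the difficulty comes from points $z$ outside $A$. Such a point, at distance $t\le r$ from $A$, may contribute as much as $h(r+t)$ to the right side. Accordingly, call $h$ *tame* if

$$\liminf_{r\to0}\frac1{h(r)}\int_{(0,r]}h(r+t)\,d\tau(t)=0\quad\text{for every finite measure }\tau\text{ on }(0,1].\tag{3}$$

Two more explicit quantities will be used. The first is the index

$$\gamma(h)=\liminf_{r\to0}\frac{\log h(r)/\log r}{\log_2\log(1/r)},$$

which is zero when $h$ is a power of $r$. For the second, call $h$ *regular* if, near 0, it is twice continuously differentiable, $D(r)=rh'(r)/h(r)$ is positive and non-increasing, and $rD'(r)/D(r)$ is bounded. One may think of $D(r)$ as the dimension at scale $r$. For regular $h$ put

$$I_\kappa(h)=\int_0\frac{dh(r)}{h(\kappa r)},$$

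the integral being taken over a small interval $(0,r_0]$.

**3. The Criterion.** Call $h$ *determining* if every $P$ on a complete separable metric space, with $R$ full and $P(S(y,r))\asymp h(r)$, is determined by $R$. Call it *determining in Hilbert space* if this holds for all such $P$ on a separable Hilbert space.

**Theorem 1.** *Let $h$ be a sphere function.*

*(a) It is determining if and only if it is tame.*

*(b) It is determining if $\gamma(h)<1$, and determining in Hilbert space if $\gamma(h)<2$. Neither constant can be increased.*

*(c) If $h$ is regular, it is determining if and only if $I_2(h)=\infty$, and determining in Hilbert space if and only if $I_{\sqrt2}(h)=\infty$.*

The theorem concerns all measures of a given order. It does not say that each measure beyond the boundary is undetermined. It follows from the next three results, of which the first is the integration formula. Here $R$ need not be full.

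**Theorem 2.** *Let $y\in M_0$ and $h(r)=P(S(y,r))$. Let $\kappa=2$, or let $\kappa=\sqrt2$ if $M$ lies in a Hilbert space. Suppose one of the following holds:*

*(i) $h$ is tame;*

*(ii) $\gamma(h)<1/\log_2\kappa$;*

*(iii) $h\asymp g$ for a regular $g$ with $I_\kappa(g)=\infty$.*

*Then for every Borel set $A\subset M_y$,*

$$P(A)=\int_A R(x,y)\,d\lambda_h(x).\tag{4}$$

Formula (4) still involves $h$, which cancels in the definition of $R$. It can be recovered from the metric. For a closed set $B\subset M_0$, let $W_r(B)$ be the supremum of $w(B)$ over measures $w$ on $B$ such that $w(S(z,r))\le1$ for all $z\in M_0$. This counts the spheres of radius $r$ in a packing when fractional weights are allowed.

**Theorem 3.** *Suppose $R$ is full, and let $h(r)=P(S(y,r))$. No growth condition is assumed.*

*(a) The following holds for all $x$ in a dense $G_\delta$ subset of $M_0$. With $B=S(x,\delta)\cap M_0$ and $\delta$ small, the upper and lower limits of $h(r)W_r(B)$ as $r\to0$ are finite and positive, and their ratio tends to 1 as $\delta\to0$.*

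*(b) If a probability $Q$ has support $M_0$ and a full relative density $R'$, then $Q(S(y,r))/h(r)$ has a finite positive limit $c$, and*

$$dQ(x)=c\,\frac{R'(x,y)}{R(x,y)}\,dP(x)\tag{5}$$

*on a dense open subset of $M_0$. Under the hypotheses of Theorem 2, (5) holds on all of $M_0$.*

So two measures with the same full $R$ are never mutually singular. They can come arbitrarily close to it.

**Theorem 4.** *Suppose $h$ is not tame. Then there is a compact metric space $M$, containing disjoint compact sets $F_1,F_2,\dots$, with the following property. For each $0<\varepsilon<1$ there are a sphere function $g\asymp h$ and probabilities $P_1,P_2,\dots$ with support $M$ such that*

$$P_i(F_i)\ge1-\varepsilon,\qquad \lim_{r\to0}P_i(S(x,r))/g(r)=1\quad\text{for all }i\text{ and all }x\in M.$$

*If $h$ is regular and $I_{\sqrt2}(h)<\infty$, the same holds with $M$ a compact subset of Hilbert space.*

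All proofs are in the Appendix.

**4. Interpretation and Application of R.** Suppose a closed set is the support of one measure with a full relative density, and that the hypotheses of Theorem 2 hold. Then the set has a Lebesgue measure in the following sense. The measure $\lambda_h$ is fixed by the metric up to a constant factor, and *every* probability with this support and a full relative density satisfies

$$P(A)=\int_A R(x,y)\,d\lambda_h(x)\Big/\int_{M_0}R(x,y)\,d\lambda_h(x),\qquad A\subset M_0.$$

Thus $R(\cdot,y)$ is an unnormalized density in the ordinary sense. By (5), a quotient of two relative densities is a likelihood ratio up to a constant.

Some assumption like fullness is needed even in the plane. In MacQueen's mixture of the uniform laws on a square and on its diagonal, $R$ makes no comparison between the two parts, and so cannot reveal their weights. Formula (4) applies to each part separately.

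**5. Conditional Odds Ratio.** Let $P$ be the law of a pair $(U_1,U_2)$, and give products the maximum of the coordinate distances. MacQueen proposed $R((s,u),(s,v))$ as the conditional odds of $u$ against $v$, given $U_1=s$. The next theorem justifies this without assuming that either marginal has a relative density.

**Theorem 5.** *Suppose $P$ has support $M_1\times M_2$ and a full relative density, and let $h(r)=P(S(y,r))$. Suppose $h^2$ satisfies one of the conditions of Theorem 2 with $\kappa=2$, as it does if $\gamma(h)<1/2$. Then there is a $\sigma$-finite measure $\lambda_2$ on $M_2$, fixed up to a constant by the metric space $M_1\times M_2$, such that for almost every $s$ and every $v\in M_2$,*

$$P(U_2\in B\mid U_1=s)=\frac{\int_B R((s,u),(s,v))\,d\lambda_2(u)}{\int_{M_2}R((s,u),(s,v))\,d\lambda_2(u)}.\tag{6}$$

*In particular, $U_1$ and $U_2$ are independent if the conditional odds ratio does not depend on $s$.*

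We do not claim that the constant $1/2$ is sharp. But neither the condition on the support nor the growth condition can simply be omitted.

For the first, let $U_1$ be uniform on $[0,1]$, and let an independent fair coin decide whether $U_2=2U_1$ or $U_2=-1$. The true conditional odds are 1, while $R((s,2s),(s,-1))=1/2$ for $0<s<1$.

For the second, take the $P_i$ of Theorem 4 and any stationary ergodic sequence $Z_n$ with finitely many positive integer values. Given this sequence, draw the $U_n$ independently with laws $P_{Z_n}$. The result is stationary and ergodic. At every point of $M^k$ the sphere probability for $(U_1,\dots,U_k)$ is asymptotic to $g(r)^k$. So all conditional odds ratios equal 1, just as for an independent sample from $P_1$. Yet $U_n$ reveals $Z_n$ with probability at least $1-\varepsilon$, and $Z_n$ may even be periodic.

**6. Illustrative examples.**

**6.1. The boundary.** Let $\ell=\log(1/r)$ and $b\ge0$, and define a regular $h$ by

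$$D(r)=\log_\kappa\ell+b\log_\kappa\log\ell.$$

Then $\gamma(h)=1/\log_2\kappa$ and $h(r)/h(\kappa r)\asymp\kappa^{-D(r)}$. So $I_\kappa(h)$ diverges with $\int^\infty(\log\ell)^{1-b}\,d\ell/\ell$, that is, exactly when $b\le2$. Both answers therefore occur at each critical index in Theorem 1(b).

The functions $\exp(-r^{-a})$ and $\exp(-\ell^{1+a})$, $a>0$, are familiar orders of sphere probabilities for random curves. They are regular with $I_{\sqrt2}<\infty$, and so are not determining even in Hilbert space.

**6.2. A smooth example.** Take the Hilbert space measures $P_i$ of Theorem 4. Form their products with the uniform law on the surface $\{|u|=1\}$ in $\mathbb R^5$, using the Hilbert norm on the direct sum. The squared distance from a fixed point of this surface has a continuously differentiable distribution function $G$, with $G'(s)$ proportional to $s(4-s)$ on $[0,4]$. The sphere probability at $(x,u)$ is

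$$\int G(r^2-|x-z|^2)\,dP_i(z)=\int_0^{r^2}P_i\big(S(x,\sqrt{r^2-s})\big)\,dG(s).$$

The left side is continuous in the center and continuously differentiable in $r$, with positive derivative for $0<r<2$. The right side shows that $R\equiv1$ for every $i$. So uniqueness fails under these smoothness conditions as well.

## APPENDIX.

The letters $c,C$ denote positive constants which may change from line to line. If $h$ is regular, then for small $r_1\le r_2$,

$$\Big(\frac{r_2}{r_1}\Big)^{D(r_2)}\le\frac{h(r_2)}{h(r_1)}\le\Big(\frac{r_2}{r_1}\Big)^{D(r_1)},\qquad D(r_2)\le D(r_1)\le\Big(\frac{r_2}{r_1}\Big)^{C}D(r_2).\tag{7}$$

**Proof of Theorem 2.** Call $(A,\mu)$ a *test pair* if $A$ is compact and non-empty, $\mu$ is a finite measure carried by $A$, and $\mu(S(x,r))\le h(r)$ for all $x\in A$ and all $r$ below some positive bound.

**Lemma 1.** *Formula (4) holds if every test pair satisfies*

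$$\liminf_{r\to0}\frac1{h(r)}\int_{M\setminus A}\mu(S(z,r))\,dP(z)=0.\tag{8}$$

Put $f=R(\cdot,y)$, and let $B\subset M_y$ be a Borel set on which $0<a<f\le a'$. The restriction of $P/a'$ to $B$ is $h$-bounded, so $P(B)\le a'\lambda_h(B)$.

Now let $\nu$ be $h$-bounded and $0<\theta<1$. The sets

$$B_n=\{x\in B:\ P(S(x,r))\ge ah(r)\text{ and }\theta\nu(S(x,r))\le h(r)\text{ for all }r<1/n\}$$

increase to $\nu$-almost all of $B$. For compact $A\subset B_n$, the restriction $\mu$ of $\theta\nu$ to $A$ gives a test pair. By (2),

$$a\,h(r)\mu(A)\le h(r)P(A)+\int_{M\setminus A}\mu(S(z,r))\,dP(z).$$

So (8) gives $a\theta\nu(A)\le P(B)$. Taking suprema over $A,n,\theta$ and $\nu$ shows that $a\lambda_h(B)\le P(B)\le a'\lambda_h(B)$. Partitioning $M_y$ into countably many such sets, with $a'/a$ arbitrarily near 1, proves the lemma.

The hypothesis of Lemma 1 is unchanged if $h$ is replaced by $g\asymp h$, since $\mu$ may be multiplied by a constant. Fix a test pair. For $z\notin A$ write $t=d(z,A)$ and $m_z(r)=\mu(S(z,r))$. Using a point of $A$ nearest to $z$, we have for all small $r$, uniformly in $z$,

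$$m_z(r)=0\ \text{ if }r<t,\qquad m_z(r)\le h(r+t)\ \text{ if }r\ge t.\tag{9}$$

Let $\tau$ be the distribution of $d(z,A)$ under $P$, restricted to $(0,1]$. Then (3) and (9) give (8). This settles case (i).

**Lemma 2.** *Let $1<\alpha\le2$. If a finite measure $\tau$ satisfies*

$$h(r)\le\int_{(0,r]}h(\min\{r+t,\alpha r\})\,d\tau(t)$$

*for all small $r$, then $\gamma(h)\ge1/\log_2\alpha$.*

Choose $r_0$ so that the inequality holds for $r\le r_0$ and $\tau(0,r_0]\le1/4$. Let $n$ be large and $\theta=(\log n)^{-2}$. For $r\le r_0$,

$$h(r)\le\tfrac14h((1+\theta)r)+\tau(\theta r,r]\,h(\alpha r).$$

Thus either the short step from $r$ to $(1+\theta)r$ multiplies $h$ by at least 2, or the long step from $r$ to $\alpha r$ multiplies it by at least $1/(2\tau(\theta r,r])$. Start at $\alpha^{-n}r_0$ and take such steps until $r_0$ is passed.

If there are more than $n\log_2n$ short steps, $h$ has been multiplied by at least $n^n$. Otherwise the short steps increase $\log r$ by only $o(n)$, so the number of long steps is $k=(1+o(1))n$. A given $t$ belongs to at most $1+\log_\alpha(1/\theta)$ of their intervals $(\theta r,r]$. By the inequality of the arithmetic and geometric means, the long steps multiply $h$ by at least $(k/(C\log\log n))^k$. In either case $h(\alpha^{-n}r_0)\le n^{-(1-o(1))n}$. Since $h$ is monotone, the lemma follows.

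If (8) fails, then by (9) a multiple of $\tau$ satisfies Lemma 2 with $\alpha=2$, so $\gamma(h)\ge1$.

In Hilbert space more is true. Let $\xi,\xi'$ be independent, with law $\mu$ conditioned on $S(z,r)$. Then $E|\xi-\xi'|^2\le2r^2$, so for $\sqrt2<\alpha\le2$,

$$1-2/\alpha^2\le\Pr(|\xi-\xi'|\le\alpha r)\le h(\alpha r)/m_z(r).$$

Failure of (8) now gives the hypothesis of Lemma 2 for every such $\alpha$, and so $\gamma(h)\ge2$. This settles case (ii).

In case (iii) we may take $h$ itself to be regular. Choose $\delta$ so that (7) and the bound defining the test pair hold for radii up to $8\delta$.

**Lemma 3.** *Let $J_z=\{r\le\delta:m_z(r)>e\,h(r)\}$. With a constant independent of $z\notin A$,*

$$\int_{J_z}\frac{m_z(r)}{h(\kappa r)}\,D(r)\,\frac{dr}r\le C.$$

First let $r\in J_z$ and $r\ge4t$. By (7) and (9), $e<h(r+t)/h(r)\le e^{D(r)t/r}$, so $D(r)>r/t$. Also

$$m_z(r)/h(\kappa r)\le h(5r/4)/h(\kappa r)\le e^{-cD(r)}.$$

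Since $D(r)e^{-cD(r)}\le C/D(r)\le Ct/r$, this range contributes a bounded amount.

It remains to treat $J=J_z\cap[t,4t]$. We may suppose $t\le\delta$. On $[t,8t]$ the function $D$ is comparable to $D(t)$. If $\kappa=2$, then

$$m_z(r)/h(2r)\le h(r+t)/h(2r)\le\exp(-cD(t)(r-t)/t),$$

and the bound follows.

Now let $M$ lie in Hilbert space, with origin at $z$. For $r\in J$ define $\rho=\rho(r)\in(r,2r]$ by $h(\rho)=m_z(r)$. Let $\xi_r$ have law $\mu$ conditioned on $S(z,r)$, and let $v_r$ be its mean. For $x\in A$ and $0<\theta\le1$,

$$\Pr(|\xi_r-x|\le\theta\rho)\le h(\theta\rho)/h(\rho)\le\theta^{D(\rho)}.$$

Consequently

$$E|\xi_r-x|^2\ge\rho^2\Big(1-\frac2{D(\rho)+2}\Big)\ge\rho^2-\beta,\qquad\beta=C_1t^2/D(t),$$

for a fixed constant $C_1$. For $r'\le r$ in $J$, average this over $x$ with the law of $\xi_{r'}$. The result is

$$\rho(r)^2-\beta\le r^2+r'^2-2\langle v_r,v_{r'}\rangle.$$

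Put $\Delta(r)=2r^2-\rho(r)^2+\beta$. Taking $r'=r$ gives $\Delta(r)\ge2|v_r|^2$. Hence in general

$$r^2-r'^2\le\Delta(r)+\tfrac12(\Delta(r)+\Delta(r')).$$

So the set $\{r\in J:\Delta(r)\le j\beta\}$ has diameter at most $j\beta/t$.

On $[t,8t]$ the derivative of $\log h$ with respect to the squared radius is comparable to $1/\beta$. Since $\rho^2-2r^2=\beta-\Delta(r)$,

$$m_z(r)/h(\sqrt2\,r)\le Ce^{-c\Delta(r)/\beta}.$$

The integral over $J$ is therefore at most $C\sum_{j\ge1}e^{-cj}\,j\beta D(t)/t^2\le C$. This proves Lemma 3.

Suppose (8) fails. The points $z\notin A$ with $m_z(r)\le eh(r)$ contribute at most $eh(r)\tau(0,r]=o(h(r))$ to its integral. So for all small $r$,

$$c\,h(r)\le\int_{M\setminus A}m_z(r)1_{J_z}(r)\,dP(z).$$

Multiply by $D(r)/(rh(\kappa r))$ and integrate in $r$. Lemma 3 gives $I_\kappa(h)<\infty$, contrary to (iii). This completes the proof of Theorem 2.

**Proof of Theorem 3.** Fix $\varepsilon>0$. For rational $a>0$ and integer $n\ge1$, consider the set of $x\in M_0$ such that

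$$e^{-\varepsilon}a\,h(r)\le P(S(x,r))\le e^{\varepsilon}a\,h(r)\quad\text{for all }r<1/n.\tag{10}$$

It is closed. Indeed, $h$ is right continuous, and if $x_j\to x$ and $r'>r$, then

$$\limsup_jP(S(x_j,r))\le P(S(x,r))\le\liminf_jP(S(x_j,r')).$$

These countably many sets cover $M_0$. By Baire's theorem, the union $V_\varepsilon$ of their interiors in $M_0$ is dense.

Let $x\in V_\varepsilon$. Take $\delta$ so small that (10) holds throughout $S(x,2\delta)\cap M_0$, and let $B=S(x,\delta)\cap M_0$. Write $B^r$ for the closed $r$-neighborhood of $B$. For small $r$, the restriction of $P/(e^\varepsilon ah(r))$ to $B$ is admissible in the definition of $W_r(B)$. On the other hand, (2) shows that every admissible $w$ has $e^{-\varepsilon}ah(r)w(B)\le P(B^r)$. Thus

$$e^{-\varepsilon}P(B)/a\le h(r)W_r(B)\le e^{\varepsilon}P(B^r)/a.$$

Since $P(B^r)\to P(B)>0$, part (a) holds on $\bigcap_jV_{1/j}$.

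For (b), let $g(r)=Q(S(y,r))$, and choose a point at which (a) holds for both measures. The numbers $W_r(B)$ do not depend on the measure. So the upper and lower limits of $g/h$ are finite and positive, with ratio arbitrarily near 1. Hence $g/h\to c$.

Let $A$ be a compact subset of the intersection of the two sets $V_1$ belonging to $P$ and $Q$. Near $A$, both sphere probabilities are at most $Ch(r)$ for small $r$. By (2),

$$\int_AQ(S(x,r))\,dP(x)\le\int_{A^r}P(S(z,r))\,dQ(z).$$

Divide by $h(r)$ and use bounded convergence. This gives $c\int_AR'(x,y)\,dP\le\int_AR(x,y)\,dQ$. Exchanging the measures gives equality, which proves (5) on this dense open set.

Finally, the hypotheses of Theorem 2 pass from $h$ to $g$, and $\lambda_g=c\lambda_h$. Applying (4) to both measures gives (5) on $M_0$.

**Proof of Theorem 4.** It suffices to construct a compact space $M$, a sphere function $h_1\asymp h$, a finite measure $\nu$ and a non-atomic probability $\sigma$ such that

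$$\nu(S(x,r))\sim h_1(r),\qquad\sigma(S(x,r))=o(h(r))\qquad\text{for every }x\in M.\tag{11}$$

We can then choose disjoint compact sets $F_i$ with $\sigma(F_i)>0$, and put

$$P_i=\varepsilon\nu/\nu(M)+(1-\varepsilon)\sigma(\,\cdot\mid F_i).$$

We shall use the following fact twice. For any finite measure on $(0,1]$ there is an integrable function $L$ which is positive, continuous and non-increasing on $(0,\infty)$, with $L(0+)=\infty$ and $L(s)\le2L(2s)$. One may take $L(s)=\sum_i\min(1,\delta_i/s)$, with $\delta_i$ decreasing to 0 fast enough.

**Lemma 4.** *If $h$ is not tame, (11) can be achieved.*

Let $\tau$ violate (3). Then $ch(r)\le h(2r)\tau(0,r]$ for small $r$, so $h(0+)=0$. Choose $L$ for $\tau$ and put $u=h/L$. Write $[u](r)$ for the largest integer power of 2 not exceeding $u(r)$, and put $h_1=[h]$.

Let $F=\{0,1\}^{\mathbb N}$, with fair coin measure $\sigma$. For large $k$, give two sequences which agree in exactly $k$ initial digits the distance $\min\{r:u(r)\ge2^{-k}\}$. For the remaining $k$ use a fixed larger distance. This is a compact ultrametric space with $\sigma(S(x,r))=[u](r)=o(h(r))$ for small $r$. The distribution $\pi$ of $d(x,\cdot)$ under $\sigma$ does not depend on $x$.

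Let $r_k=\min\{r:h(r)\ge2^{-k}\}$. Since $L(t)\ge L(r+t)$, a suitable multiple $\tau'$ of $L\,d\tau$ satisfies

$$\int_{(0,r_k]}[u](r_k+t)\,d\tau'(t)\ge2^{-k},\qquad k\ge k_0.$$

Discard the mass above $r_{k_0}$, and move the mass at each other $t$ to the smallest $r_k\ge t$. The inequalities persist, and $\tau'$ is now carried by the $r_k$.

Give triples $(t,\xi,a)$ the product of $\tau'$, Lebesgue measure on $[0,1]$, and $\pi$. The sets

$$\Omega_k=\{t\le r_k,\ a\le r_k+t\}$$

decrease to the empty set and have measure at least $2^{-k}$. There are decreasing sets $Y_k\subset\Omega_k$ of measure exactly $2^{-k}$. To obtain them, order the triples by decreasing value of the last $k$ for which they lie in $\Omega_k$, break ties by $\xi$, and take initial segments.

For each distance $a$ occurring in $F$, let $\psi_{t,\xi}(a)$ be the least of $\max(t,a)$ and those $r_k$ for which $(t,\xi,a)\in Y_k$. Then

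$$\max(t,a-t)\le\psi_{t,\xi}(a)\le\max(t,a).\tag{12}$$

The set where $\psi_{t,\xi}(a)\le r$ is the union of $\{t\le r,\ a\le r\}$ and $Y_k$, with $k$ the least index such that $r_k\le r$. Its measure is therefore

$$h_1(r)+O(u(r))\sim h_1(r).\tag{13}$$

For each $t$ only finitely many functions $\psi=\psi_{t,\xi}$ occur. Indeed $\psi(a)=t$ for $a\le t$, and only finitely many $a$ and $r_k$ exceed $t$. Let $w(t,\psi)$ be the measure of the pairs $(t,\xi)$ which produce $(t,\psi)$.

For each $(t,\psi)$ of positive weight, and each of the finitely many spheres $K$ of radius $t$ which partition $F$, add a point $z$ of mass $w(t,\psi)\sigma(K)$. Define

$$d(z,x)=\psi(d(x,x_K))\quad(x\in F),\qquad d(z,z')=\min_{x\in F}\{d(z,x)+d(z',x)\}\quad(z\ne z').$$

Here $x_K$ is any point of $K$, and its choice does not matter.

To check the triangle inequality, let $x,x'\in F$ be at distances $a\ge a'$ from $x_K$. By (12), $d(x,x')\le a\le\psi(a)+\psi(a')$. If $a>a'$, then $d(x,x')=a\ge|\psi(a)-\psi(a')|$, while if $a=a'$ this difference is zero. So the inequality holds for triangles with at most one new point. It follows for the others from the definition of $d(z,z')$.

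The new points have finite total mass, and the mass within distance $r$ of any $x\in F$ is (13). A point with parameter $t$ is at distance $t$ from $F$ and at least $t$ from every other new point. Only finitely many have $t$ above any positive bound.

Finally, replace each new point by a compact cluster of diameter at most $t$, keeping all distances to points outside the cluster. For the cluster, use finitely many copies of a very small sphere of the ultrametric space built from $h$ as $F$ was built from $u$, placed at mutual distance $t$. We can match the mass of the point with relative error at most $t$.

Let $\nu$ be the total measure on the clusters. The resulting space is compact. At a point of a cluster, small spheres have $\nu$-measure exactly $h_1(r)$ and miss $F$. At a point of $F$, (13) still applies, since only clusters with $t\le r$ contribute. This proves (11).

**Lemma 5.** *If $h$ is regular and $I_{\sqrt2}(h)<\infty$, (11) can be achieved in Hilbert space, with $h_1=h$.*

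Work with squared radii. Put $H(s)=h(\sqrt s)$ and $q(s)=sH'(s)/H(s)$. The inequalities (7) hold for $H$ and $q$, and $\int_0dH(s)/H(2s)<\infty$. This forces $q(0+)=\infty$. Since $sH''/H'=q+O(1)$, the function $H$ is convex near 0.

Apply the fact stated before Lemma 4, take a square root, and take the minimum with $q$. This gives a non-increasing $L$ such that, near 0,

$$2\le L\le q,\qquad L(0+)=\infty,\qquad L(s)\le CL(2s),\qquad\int_0\frac{L(s)^2\,dH(s)}{H(2s)}<\infty.$$

Starting from a small $s_0$, define $L_k=L(s_{k-1})$ and $H(s_k)=H(s_{k-1})/L_k$. Then $s_k\downarrow0$. Since $L\le q$, we have $s_{k-1}\le2s_k$ if $s_0$ is small enough.

Let $N_0=1$, and let $N_k$ be the least power of 2 which is at least $L_k/H(2s_k)$. Because $q$ is non-increasing, $H(2s_{k-1})/H(2s_k)\le L_k$. Hence

$$N_k\le2L(p)^2/H(2p)\qquad\text{for }s_k<p\le s_{k-1}.\tag{14}$$

Take a rooted tree in which each node of level $k-1$ has $N_k/N_{k-1}$ children, and take orthonormal vectors $e_v$ indexed by the nodes. If the path to $v$ is $v_1,\dots,v_k=v$, put

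$$c_v=\sum_{i\le k}\sqrt{s_{i-1}-s_i}\;e_{v_i}.$$

Let $F$ be the compact set of limits of the $c_v$ along branches. Let $\sigma$ give mass $1/N_k$ to the branches through each node of level $k$. Two branches whose last common node has level $j$ are at squared distance $2s_j$. So for $x\in F$, with $j$ the least index such that $2s_j\le s$,

$$\sigma(S(x,\sqrt s))=1/N_j\le H(s)/L_j=o(H(s)).$$

For each node $v$ of level $k\ge1$ and each $p\in(s_k,s_{k-1}]$, consider a site displaced from $c_v$ by a vector of squared length $p-s_k$, orthogonal to the span of the tree. For the moment, distribute mass $dH(p)$ over the sites of each node. The total mass is finite by (14). If the last node common to $x\in F$ and the path to $v$ has level $j\le k$, the squared distance from $x$ to the site is

$$p+2(s_j-s_k).\tag{15}$$

The sites with $j=k$ put mass exactly $H(s)$ in $S(x,\sqrt s)$. We show that the others put mass $o(H(s))$ there.

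For given $k$ and $p$, none of these other sites lies in the sphere unless

$$s-p\ge2(s_{k-1}-s_k).\tag{16}$$

In that case let $j$ be the least index with $2s_j\le s-p+2s_k$. Then $s_j\le s$, and the number of such sites is at most

$$N_k/N_j\le N_kH(s-p+2s_k)/L_j.\tag{17}$$

We integrate (17) against $dH(p)$ and sum over $k$, in three ranges.

First let $s_k\le s/q(s)$. Then $H(s-p+2s_k)\le H(s+s_k)\le eH(s)$. By (14) the contribution is at most

$$2eH(s)\int_0^s\frac{L(p)^2\,dH(p)}{H(2p)}=o(H(s)).$$

Next let $s/q(s)<s_k\le2s/3$. Then $H(s-p+2s_k)\le H(5s/3)$ and $L(p)\le q(p)\le q(s)^C$. Also $H(p)/H(2p)\le H(s)/H(2s)$. Using (14) and $dH(p)=H(p)q(p)\,dp/p$, the contribution is at most

$$q(s)^C\,H(s)\,\frac{H(5s/3)}{H(2s)}\le q(s)^Ce^{-cq(s)}H(s)=o(H(s)).$$

Last let $s_k>2s/3$. Then $L_k/L_j\le L(2s/3)/L(2s)\le C$, and

$$\log\frac{H(2s_k+s-p)}{H(2s_k)}\le\frac34\,q(s)\frac{s-p}s\le\frac34\log\frac{H(s)}{H(p)}.$$

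So (17) is at most $C(H(s)/H(p))^{3/4}$. Moreover, by (16),

$$\log L_k\le q(s_k)\frac{s_{k-1}-s_k}{s_k}\le Cq(s)\frac{s-p}s\le C\log\frac{H(s)}{H(p)}.$$

Thus $H(p)\le\eta H(s)$, where $\eta=L(2s)^{-c}\to0$. The contribution is at most

$$C\int_0^{\eta H(s)}(H(s)/w)^{3/4}\,dw=o(H(s)).$$

This proves the claim.

Now divide $(s_k,s_{k-1}]$ into finitely many intervals, over each of which $H$ changes by a factor at most $1+1/k$. Move the mass of each interval to its right endpoint. The distances (15) do not decrease, and the sites with $j=k$ still give $(1+o(1))H(s)$. So the total mass in $S(x,\sqrt s)$ remains asymptotic to $H(s)$.

It remains to replace each of these atoms by a set with the right sphere probabilities. For an atom of mass $m$, take a circle of length $m$, with length measure and arc distance $a$. Choose $\zeta>0$ so small that $H$ is convex on $[0,\zeta]$, $H(\zeta)<m$, and $\zeta/2\le p-s_k$. The function

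$$\Phi(a)=H^{-1}(\min\{2a,H(\zeta)\})$$

is concave, tends to 0 at 0, and is constant near $m/2$. So $\Phi(a)=\int\min(a,b)\,d\omega(b)$ for a measure $\omega$ on $(0,m/2)$.

We use the classical embedding that underlies Pólya's criterion. Send the point $\theta$ of the circle to the function $2^{-1/2}1_{[\theta,\theta+b]}(\theta')$ in $L^2(d\theta'\,d\omega(b))$. Squared distances become $\Phi(a)$, and every image has squared norm $\zeta/2$. Add a fixed orthogonal vector to make the squared norm $p-s_k$. Place this circle in a new subspace, orthogonal to the tree and to those used for the other circles, and translate it by $c_v$.

Its distances to $F$ are still given by (15). It is at positive distance from the rest of the construction, and its small spheres have measure exactly $H(r^2)=h(r)$. There are finitely many circles at each level, and their greatest distance from $F$ tends to zero. Hence their union with $F$ is compact. Taking $\nu$ to be the sum of the length measures gives (11). This proves Lemma 5 and Theorem 4.

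**Proof of Theorem 1.** Under each of the sufficient conditions, Theorem 3(b) with $R'=R$ gives $Q=cP$, and so $Q=P$. Necessity in (a), and for Hilbert space in (c), is Theorem 4.

If $h$ is regular and $I_2(h)<\infty$, let $d\tau(t)=dh(t)/h(2t)$ near 0. This measure is finite, and $\int_{(0,r]}h(r+t)\,d\tau(t)\ge h(r)$. So $h$ is not tame, which completes (c). The examples of Section 6.1 with $b=3$ show that the constants in (b) cannot be increased.

**Proof of Theorem 5.** Put $f=R(\cdot,y)$ and $d\lambda=dP/f$. The measure $P\times P$ has sphere function $h^2$ at $(y,y)$, and relative density $f(x)f(x')$ with respect to this point. By Theorem 2,

$$\lambda\times\lambda=\lambda_{h^2}\quad\text{on }(M_1\times M_2)^2.$$

With Theorem 3, this shows that $\lambda$ is fixed by the metric up to a constant. It also shows that $\lambda\times\lambda$ is invariant under the isometry $(s,u,s',u')\mapsto(s,u',s',u)$. Since $\int f\,d\lambda=1$, for every Borel set $A$ we have

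$$\lambda(A)=\iint1_A(s,u')f(s',u)\,d\lambda(s,u)\,d\lambda(s',u').$$

Therefore $\lambda$ has the same null sets as the product of the marginals of $P$. Let $\varphi$ be its density with respect to this product. The invariance gives

$$\varphi(s,u)\varphi(s',u')=\varphi(s,u')\varphi(s',u)$$

almost everywhere. Fixing a suitable $(s',u')$ shows that $\varphi$ is a function of $s$ times a function of $u$. Thus $\lambda=\lambda_1\times\lambda_2$ with $\sigma$-finite factors, each unique up to a constant, and

$$dP=f(s,u)\,d\lambda_1(s)\,d\lambda_2(u).$$

Since $R((s,u),(s,v))=f(s,u)/f(s,v)$, formula (6) follows from Fubini's theorem.
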